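# How Many FastControl Categories Does an Anycast CDN Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an anycast-based Content Distribution Network (CDN) with $N$ nodes, the dual load-management algorithm of Sinha *et al.* needs the product of the correlation matrix $C$ with a price vector. The network, however, multiplies packet rates by the transpose of $C$. Their FastControl protocol bridges this mismatch with $N$ categories of control packets. We ask how many categories are needed.

In the first part of the paper, we study exact linear protocols. For almost every $C$, one round of packets needs at least $N-\sqrt{4N+1}$ categories. With two rounds, and coefficients computed offline from all of $C$, the minimum lies between $\sqrt N-4$ and $2\sqrt N+11$. Further rounds cannot improve this order while the sensitivity to errors in $C$ stays bounded. For large, dense, randomly perturbed $C$, the order is attained with high probability at a sensitivity below that of FastControl. With no restriction on rounds or sensitivity, we prove the weaker bound $\Omega(N^{1/3})$.

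In the second part, we allow nonlinear rates and Poisson packet counts. For fixed $N$ and $K$ and almost every exactly known $C$, one round with $K$ categories and $P\to\infty$ packets has optimal error $P^{-K/2+o(1)}$. Thus a single category attains the error exponent of FastControl.

## I. Introduction

Anycast CDNs such as FastRoute [2] give all their proxies a common address and leave the choice of proxy to Internet routing. A request admitted by the DNS server of node $i$ reaches the proxy of node $j$ with some probability $C_{ij}$. Each node therefore creates load that it does not observe.

Sinha, Mani, Liu, Flavel and Maltz [1] solve the resulting load-management problem by dual decomposition. Proxy $j$ keeps a price $\mu_j$, and node $i$ needs the average price $\beta_i=\sum_jC_{ij}\mu_j$ of the proxies that its users reach. This information must travel against the traffic: packets sent at the rates $\mu$ arrive at the rates $C^T\mu$, whereas the nodes need $C\mu$. The FastControl protocol of [1] reverses the direction by giving each node its own category of control packets. Every node then generates $N$ packet streams at each step in order to learn one number. To our knowledge, whether so many streams are necessary has not been asked.

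Several lines of work concern linear maps computed over a network. The node-variant graph filters of [3] have $N$ coefficients per exchange, so they need about $N$ exchanges for a generic target. The paper [4] computes almost any map in $N$ steps, but chooses the link weights freely, which anycast does not permit. The paper [5] studies the cost of lacking the transpose of an *unknown* matrix. Here the matrix is known and the vector is dispersed. Counting the real signals that a decentralized mechanism needs goes back to the theory of message spaces [6].

We borrow three ideas from wireless networks. The first is interference neutralization [7], in which about $s^2$ relays serve $s$ source-destination pairs. The second is the dimension count used to decide the feasibility of interference alignment [8]. The third is real interference alignment [9], with the substitution of monomials introduced by Shomorony and Avestimehr [10]. The main new difficulty lies in the lower bounds, because our target matrix has the very same entries as the channel.

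The contributions of this paper are the following.

- In Section III, we show that two features of FastControl each force $\Omega(N)$ categories on exact linear protocols. One is the single round (for almost every $C$), and the other is differentiable configuration from local knowledge of $C$. Dropping both, we obtain a protocol with at most $2\sqrt N+11$ categories for almost every $C$.

- In Section IV, we prove $\Omega(\sqrt N)$ lower bounds, for almost every $C$, for two rounds and for any number of rounds at bounded sensitivity. We also prove an $\Omega(N^{1/3})$ bound without either restriction. It extends to all smooth stationary algorithms with regular, interior, optimal equilibria.

- In Section V, we determine the optimal error exponent of one-round nonlinear protocols under Poisson noise, for fixed $N$ and almost every $C$.

## II. System Model

*Nodes and routing:* We use the model of [1] with $N\ge2$. The matrix $C$ lies in the set $\mathcal C$ of row-stochastic matrices with positive entries. "Almost every $C$" refers to Lebesgue measure on the off-diagonal entries. Node $i$ has demand $A_i>0$ and admits a fraction $x_i\in[0,1]$ of it. The load on proxy $i$ is $S_i=\sum_jC_{ji}A_jx_j$. The problem $\mathbf P_1$ of [1] is to minimize $\sum_i(g_i(S_i)+h_i(x_i))$, where
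$$g_i(S)=\frac{\eta_iS}{1-S/T_i},\qquad h_i(x)=\gamma_iA_i(1-x)\big(d_i+A_i(1-x)\big).$$
Here $\eta_i,\gamma_i,T_i>0$, and $g_i(S)=\infty$ for $S\ge T_i$.

*Control packets:* As in [1], a control packet carries only its category, and information is conveyed by rates. If node $j$ generates category $k$ at rate $r_{jk}$, node $i$ receives it at rate
$$y_{ik}=\sum_jH_{ij}r_{jk},\qquad H=C^T.\tag{1}$$
Rates are measured without noise until Section V.

*Protocols:* A *linear protocol* divides its $K$ categories into successive rounds. Each rate $r_{ik}$ is a linear function of $\mu_i$ and of the rates that node $i$ received in earlier rounds. The output $\hat\beta_i$ is a linear function of $\mu_i$ and $y_i=(y_{i1},\dots,y_{iK})$. The coefficients may depend on $C$ arbitrarily. The protocol is *exact* if $\hat\beta=C\mu$ for all $\mu$.

A label reused in a later round counts as a new category, so $K$ is the number of uses of (1) per dual step. FastControl has one round, with $r_{jk}=\mu_jC_{kj}/C_{jk}$ and $\hat\beta_i=y_{ii}$.

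Our constructions have non-negative rates for $\mu\ge0$, while our lower bounds allow rates of either sign. An exact protocol with differentiable nonlinear rules becomes an exact linear one, with the same categories and rounds, when differentiated at any $\mu>0$.

*Local systems:* The lower bounds also allow feedback loops. A *local system of order $K$* consists of (1) and, at each node, $K+1$ equations
$$\Theta_i\,(\hat\beta_i,r_i,\mu_i,y_i)^T=0,\qquad\Theta_i\in\mathbb R^{(K+1)\times(2K+2)}.\tag{2}$$
We require the resulting square system in $(\hat\beta,r)$ to be nonsingular. In particular, each $\Theta_i$ has full row rank. Then $\hat\beta=F(\Theta,H)\mu$ for a rational matrix function $F$, and exactness means $F(\Theta,C^T)=C$. Every linear protocol with $K$ categories is a local system of order $K$.

*Sensitivity:* Since $C$ is estimated from traces, the true $H$ may differ from its nominal value. Let $\mathcal X(E)$ be the derivative of $F$ with respect to $H$ at $C^T$ in the direction $E$, with $\Theta$ fixed. Define the *sensitivity* $\kappa\ge0$ by
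$$\kappa^2=N^{-2}\sum_{a,b}\|\mathcal X(e_ae_b^T)\|_F^2 .$$
To first order, centred uncorrelated errors of size $\delta$ in the entries of $H$ cause a root-mean-square error $\kappa\delta$ in the entries of $F$. FastControl has $\kappa^2=N^{-2}\sum_{i,j}(C_{ij}/C_{ji})^2$, which is at least $1$ by the AM–GM inequality.

## III. A Relayed FastControl Protocol

### A. Motivation

FastControl finishes in one round, and each node configures itself from its own row and column of $C$. Neither property can be kept if we want $o(N)$ categories.

**Theorem III.1.**

1. For almost every $C$, every exact one-round linear protocol has $K\ge N-\sqrt{4N+1}$.
2. Suppose that a linear protocol, with any number of rounds, is exact on a nonempty open subset of $\mathcal C$, with the coefficients of each node $i$ given by differentiable functions of row $i$ and column $i$ of $C$. Then $K\ge N/2-1$.

*Proof:* See Appendix B.

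The matrix $C$ is measured offline in any case [1]. We therefore compute the coefficients offline too, and we add a second round.

### B. The Two-Round Protocol

Partition the nodes into $\lceil N/s\rceil$ groups of size at most $s$. For each ordered pair of groups $(I,J)$, including $I=J$, choose weights $z^{IJ}_m$ that vanish for $m\in I\cup J$ and satisfy
$$\sum_mC_{jm}\,z_m^{IJ}\,C_{mi}=C_{ij}\mathbf 1_{\{i\ne j\}},\qquad i\in I,\ j\in J.\tag{3}$$
Thus the two-hop paths $j\to m\to i$ together imitate the reversed link.

For one pair of groups, (3) is a neutralization system of the kind used in [7]. The saving arises because all pairs can be served at once, with one category per sending group and one per receiving group. A further reference category keeps the rates non-negative. Let $b=\max_{m,I,J}|z_m^{IJ}|$.

> **Algorithm 1:** Relayed FastControl at node $i$, a member of group $I_0$
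>
> 1. *Round 1.* **Generate** category $(1,I_0)$ at rate $\mu_i$.
> 2. **Monitor** the received rate $y_{iJ}$ of category $(1,J)$, for every group $J$.
> 3. *Round 2.* For every group $I$, **generate** category $(2,I)$ at rate $\sum_J(b+z_i^{IJ})y_{iJ}$.
> 4. In the same round, **generate** the reference category at rate $b\sum_Jy_{iJ}$.
> 5. **Output** $C_{ii}\mu_i$, plus the received rate of category $(2,I_0)$, minus the received rate of the reference category.

**Theorem III.2.** Let $N\ge8$ and $s=\lfloor\sqrt{N+1}\rfloor-1$. For almost every $C$, all the systems (3) are solvable. Algorithm 1 is then exact and uses
$$K=2\lceil N/s\rceil+1\le2\sqrt N+11$$
categories.

*Proof:* See Appendix C.

Since $\beta$ is computed exactly, the dual iterates of [1] are unchanged. For the $N=48$ nodes considered there, and almost every $C$, Algorithm 1 uses 17 categories. FastControl uses 48, and every exact one-round linear protocol needs at least 35.

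*Discussion:* Exceptional matrices exist in both directions. A symmetric $C$ needs only one category. In the other direction, split the nodes into halves $I$ and $J$, and let the block $C_{IJ}$ have rank one while $C_{JI}$ has rank $\lfloor N/2\rfloor$. When $\mu_J=0$, everything observed in $J$ is a linear function of $K$ numbers, one for each category arriving from $I$. Hence every exact linear protocol for this $C$ has $K\ge\lfloor N/2\rfloor$.

### C. Sensitivity of the Protocol

Algorithm 1 relies on cancellation, so one might expect it to be fragile. For dense random matrices, shrinking the groups by a constant factor prevents this.

Call a random $C$ *$\sigma$-perturbed* if the variables $\xi_{ij}=NC_{ij}$, $i\ne j$, are independent, have densities on $(0,1)$, and have variances at least $\sigma^2$. They need not have the same distribution or mean. The diagonal entries complete the row sums.

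**Theorem III.3.** Fix $0<\sigma<1/2$. There are $c,c'>0$, depending only on $\sigma$, such that the following holds for all large $N$. If $C$ is $\sigma$-perturbed and $s=\lfloor c\sqrt N\rfloor$, then with probability at least $1-e^{-c'N}$ the systems (3) are solvable and their minimum-norm solutions give $\kappa<1$.

*Proof:* See Appendix D.

## IV. Lower Bounds

### A. A Rank Inequality

A local system has $O(NK^2)$ coefficients, so a fixed channel cannot reach every target matrix unless $K=\Omega(\sqrt N)$. This count does not settle our question, because our target varies with the channel. Indeed, one category and no adjustable coefficients suffice to compute $C^T\mu$ for every $C$. A proof must distinguish $C$ from $C^T$.

We do so through the derivative $\mathcal X$. Let $R_k$ be the matrix taking $\mu$ to the generated rates of category $k$. Let $L_k$ take an additive disturbance of the received rates of category $k$ to the resulting change in $\hat\beta$. To first order, a change $E$ in $H$ acts as the disturbance $ER_k\mu$ in each category $k$. Therefore
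$$\mathcal X(E)=\sum_{k=1}^KL_kER_k.\tag{4}$$

Exactness asks instead for the change $\mathcal T(E)=E^T$. The difference must be supplied by retuning the coefficients, which limits its rank. Let $\rho$ be the rank of $\mathcal X-\mathcal T$ as an operator on $\mathbb R^{N\times N}$.

**Lemma IV.1.** For almost every $C$, every exact local system of order $K$ satisfies
$$\rho\le N\big((K+1)^2+1\big),$$
and every exact two-round linear protocol satisfies $\rho\le N(K^2/4+2K+2)$.

*Proof:* See Appendix E.

Bounding $\rho$ from below in three ways gives the following theorem.

**Theorem IV.2.** For almost every $C$:

1. Every exact two-round linear protocol has $K\ge\sqrt N-4$.
2. Every exact local system with sensitivity $\kappa$ has $K\ge\dfrac{\sqrt N}{1+\kappa}-3$.
3. Every exact local system has $K\ge(N/4)^{1/3}-1$.

*Proof:* See Appendix F.

Part (1) shows that Algorithm 1 is optimal among two-round linear protocols up to a factor $2+o(1)$. A $\sigma$-perturbed matrix has a density, so part (2) applies to it almost surely. Combining this with Theorem III.3, we obtain a square-root law.

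**Corollary IV.3.** Fix $0<\sigma<1/2$ and $\kappa_0\ge1$, and let $C$ be $\sigma$-perturbed. With probability tending to one as $N\to\infty$, the least number of categories of an exact linear protocol with sensitivity at most $\kappa_0$, in any number of rounds, is $\Theta(\sqrt N)$.

### B. Beyond the Dual Algorithm

A different algorithm might hope to reach the optimum without ever computing $C\mu$. Consider any dynamics
$$\dot\zeta_i=\phi_i(\zeta_i,A_i,S_i,y_i),\qquad\zeta_i=(x_i,r_i,\omega_i),\tag{5}$$
where $r_i\in\mathbb R^K$ and $\omega_i$ is a private state of any finite dimension. The $C^1$ functions $\phi_i$ may depend arbitrarily on $C$ and on the cost parameters. Demands enter only as shown. The greedy control law of [1] has this form with $K=0$.

Call an equilibrium *regular* if the closed-loop Jacobian is nonsingular there. A regular equilibrium continues differentiably to nearby demand vectors.

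**Theorem IV.4.** For almost every $C$, the following holds. Suppose that for some demand vector, (5) has a regular equilibrium with $0<x_i<1$ for all $i$. Suppose also that its continuation solves $\mathbf P_1$ for all nearby demand vectors. Then $K\ge(N/4)^{1/3}-2$.

*Proof:* See Appendix G.

Within this class of algorithms, polynomially many categories are therefore a cost of optimality itself.

## V. Nonlinear Rates and a Single Category

The preceding bounds rely on differentiability. Without it, one noiseless rate could carry any number of digits, so we must now account for counting noise.

Let $\mu\in[0,1]^N$. In a single round, node $j$ generates independent Poisson numbers of packets with means $r_{jk}(\mu_j)\ge0$, for $k=1,\dots,K$. These functions are arbitrary and may depend on $C$ and on the budget $P$. They must satisfy $\sum_{j,k}r_{jk}(\mu_j)\le P$ for all $\mu$.

Node $i$ observes independent Poisson counts with means (1), and estimates $\beta_i$ from these counts and $\mu_i$. Let $\varepsilon_K(P)$ be the infimum, over all such schemes, of
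$$\max_i\ \sup_\mu\ \big(\mathbb E|\hat\beta_i-\beta_i|^2\big)^{1/2}.$$
FastControl, scaled to this budget, has error of order $P^{-1/2}$ and uses $N$ categories.

**Theorem V.1.** Fix $N\ge2$ and $K\ge1$. For almost every $C$,
$$\lim_{P\to\infty}\frac{-\log\varepsilon_K(P)}{\log P}=\frac K2 .$$

*Proof:* See Appendix H.

The idea, for $K=1$, is that transposition merely permutes the variables of a polynomial. Node $j$ finds an integer polynomial $f_j$ in the off-diagonal entries such that $f_j(C^T)\approx\mu_j$. It then transmits $f_j(C)$, suitably shifted and scaled. From the other nodes, node $i$ receives
$$\sum_{j\ne i}C_{ji}f_j(C).$$
This is again an integer polynomial evaluated at $C$, and its coefficients can be decoded. Evaluating that polynomial at $C^T$ gives $\sum_{j\ne i}C_{ij}f_j(C^T)$, which approximates $\beta_i-C_{ii}\mu_i$.

Re-evaluating a polynomial at another matrix is the device used by the relays in [10]. Here it is combined with a covering argument, so that it applies to real prices.

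*Discussion:* Theorem V.1 describes a limit and is not a practical proposal. The scheme needs exact knowledge of $C$, and its polynomials have exponentially many coefficients in $N^2$.

## VI. Conclusion

We have studied how many packet categories an anycast network needs in order to apply its own transpose. For almost every correlation matrix, FastControl is asymptotically optimal among exact one-round linear protocols. A second round reduces the count to $\Theta(\sqrt N)$, and further rounds cannot improve this order at bounded sensitivity. With nonlinear rates, exactly known $C$ and fixed $N$, one category already attains the error exponent of FastControl.

For three or more rounds and unbounded sensitivity, the gap between $N^{1/3}$ and $N^{1/2}$ remains open. We have also not minimized the packet volume of Algorithm 1, which may exceed that of FastControl, and the constants in Theorem III.3 are poor. An evaluation on measured correlation matrices is left for future work.

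## VII. Appendix

### A. A Genericity Lemma

**Lemma VII.1.** Let $\mathcal V\subset\mathbb R^p\times\mathcal C$ be semialgebraic. For almost every $C$, the following holds. If $(\theta,C)\in\mathcal V$ and $\dot C$ has zero row sums, then a smooth curve in $\mathcal V$ passes through $(\theta,C)$ with velocity $(\dot\theta,\dot C)$ for some $\dot\theta$.

*Proof:* A semialgebraic set is a finite union of smooth submanifolds [11]. By Sard's theorem, almost every $C$ is a regular value of the projection of each of them to $\mathcal C$. Above such a $C$, the differential of the projection is onto. ∎

We apply this lemma to countably many sets, so one exceptional null set serves for all of them.

### B. Proof of Theorem III.1

**Part (1).** In one round, $F_{ij}=W_{ij}C_{ji}$ for $i\ne j$, where $W$ is a sum of $K$ matrices of rank at most one. Exactness forces $W_{ij}=C_{ij}/C_{ji}$ for $i\ne j$. Thus $W=W(D,C)$ is determined by $C$ and by its diagonal $D$.

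Let $c\ge N-K$ be the corank of $W$. Let the columns of $U,V\in\mathbb R^{N\times c}$ be bases of its left and right kernels, and let $u_i,v_i\in\mathbb R^c$ be the rows of $U,V$. Apply Lemma VII.1 to the set
$$\{(D,V,C):W(D,C)V=0\}.$$
Along any curve in this set, $\dot WV+W\dot V=0$, and so $U^T\dot WV=0$.

For $i\ne j$, take $\dot C=C_{ij}e_i(e_j-e_i)^T$. The only nonzero off-diagonal entries of $\dot W$ are then $\dot W_{ij}=W_{ij}$ and $\dot W_{ji}=-W_{ji}$. Hence
$$W_{ij}\,u_i\otimes v_j-W_{ji}\,u_j\otimes v_i\ \in\ \mathcal S:=\operatorname{span}\{u_m\otimes v_m:1\le m\le N\}.$$

Choose a set $I$ of $t=\lfloor c/2\rfloor$ indices whose vectors $u_i$ are independent. Let $\pi$ be the quotient map of $\mathbb R^c$ by the span of $\{v_i:i\in I\}$. Then $(\mathrm{id}\otimes\pi)\mathcal S$ contains $u_i\otimes\pi v_j$ for all $i\in I$ and $j\notin I$. Since the $v_j$ span $\mathbb R^c$, these tensors span a space of dimension at least $t(c-t)\ge(c^2-1)/4$. As $\dim\mathcal S\le N$, we get $c\le\sqrt{4N+1}$.

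**Part (2).** Fix $C$ in the open set and write the protocol in the form (2). Define two subspaces of $\mathbb R^N$ for each node $i$.

- $U_i$ consists of the changes in $\hat\beta$ obtained by giving the equations of node $i$ an arbitrary right-hand side. Thus $\dim U_i\le K+1$.
- $V_i$ is spanned by the $2K+2$ linear forms in $\mu$ that give $(\hat\beta_i,r_i,\mu_i,y_i)$. These obey $K+1$ independent relations, so $\dim V_i\le K+1$. Also $e_i\in V_i$.

To first order, changing $\Theta_i$ changes $F$ by an element of $U_i\otimes V_i$. Changing $H_{ij}$ adds multiples of the rates $r_{jk}$ to the equations of node $i$, so it changes $F$ by an element of $U_i\otimes V_j$.

For $a\ne b$, move $C$ in the direction $e_a(e_b-e_a)^T$. Only $H_{ba}$, $H_{aa}$, $\Theta_a$ and $\Theta_b$ change. Exactness gives
$$e_a\otimes(e_b-e_a)\in U_b\otimes V_a+U_a\otimes V_a+U_b\otimes V_b .$$
Reduce the first factor modulo $U_b$ and the second modulo $V_a$. The right side vanishes, so $e_a\in U_b$ or $e_b\in V_a$.

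The first alternative holds for at most $N(K+1)$ ordered pairs $a\ne b$, and the second for at most $NK$. Hence $N-1\le2K+1$. ∎

### C. Proof of Theorem III.2

We have $s^2+2s\le N$, so at least $|I||J|$ nodes lie outside $I\cup J$. Assign a distinct such node $m(i,j)$ to each $(i,j)\in I\times J$, and keep only these unknowns in (3).

The determinant of the resulting square system is a polynomial in the entries $C_{jm}$ and $C_{mi}$, which are distinct off-diagonal variables. Set $C_{j,m(i,j)}=C_{m(i,j),i}=1$ for each $(i,j)$, and set the other variables to zero. The system matrix becomes the identity. So the polynomial is nonzero, and it vanishes only on a null set.

For $i\in I$ and $j\in J$, Algorithm 1 gives
$$F_{ij}=C_{ii}\mathbf 1_{\{i=j\}}+\sum_mH_{im}z_m^{IJ}H_{mj}.\tag{6}$$
At $H=C^T$ this equals $C_{ij}$, by (3).

Finally, $s\ge2$ and $N\le s^2+4s+2$. Hence $\lceil N/s\rceil\le s+5\le\sqrt N+5$. ∎

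### D. Proof of Theorem III.3

We use the small-ball method of [12]. Put $\alpha=\sigma^4/256$ and $c=\alpha\sigma^2/4$, and fix $(I,J)$. There are $n\ge N/4$ nodes $m\notin I\cup J$. Their vectors
$$w_m=(\xi_{mi}\xi_{jm})_{i\in I,\,j\in J}$$
are independent, and $\|w_m\|\le s$. System (3) reads $\sum_mz_mw_m=q$, where $q_{ij}=N\xi_{ij}\mathbf 1_{\{i\ne j\}}$ and so $\|q\|\le Ns$.

**Step 1: one relay.** Let $v$ be a unit vector and $B=v^Tw_m$. The matrix $\mathbb Ew_mw_m^T$ is a Kronecker product of two matrices whose eigenvalues are at least $\sigma^2$. Hence $\mathbb EB^2\ge\sigma^4$.

Each centred variable $\tilde\xi=\xi-\mathbb E\xi$ satisfies $\mathbb E\tilde\xi^4\le\mathbb E\tilde\xi^2\le\sigma^{-2}(\mathbb E\tilde\xi^2)^2$. Since $\sigma^{-2}>3$, expanding the fourth power gives $\|Y-\mathbb EY\|_4\le\sigma^{-1/2}\|Y-\mathbb EY\|_2$ for every linear form $Y$ in the $\xi$'s. Restoring the mean,
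$$\mathbb EY^4\le4\sigma^{-2}(\mathbb EY^2)^2.\tag{7}$$

Now $B$ is bilinear in two independent families of variables. Write $\mathbb E_1,\mathbb E_2$ for the corresponding expectations. Using (7), Minkowski's inequality, and (7) again,
$$\mathbb EB^4\le4\sigma^{-2}\,\mathbb E_1\big[(\mathbb E_2B^2)^2\big]\le4\sigma^{-2}\Big(\mathbb E_2\big[(\mathbb E_1B^4)^{1/2}\big]\Big)^2\le16\sigma^{-4}(\mathbb EB^2)^2 .$$
The Paley–Zygmund inequality gives $\Pr(|B|\ge\sigma^2/2)\ge9\sigma^4/256$. With $\varphi(x)=\min(1,|x|/\sigma^2)$, we obtain $\mathbb E\varphi(B)\ge4\alpha$.

**Step 2: all directions at once.** Let
$$Z=\sup_{\|v\|=1}\sum_m\big(\mathbb E\varphi(v^Tw_m)-\varphi(v^Tw_m)\big).$$
The function $\varphi$ is $\sigma^{-2}$-Lipschitz and vanishes at $0$. Symmetrization and contraction [13], with independent random signs $\epsilon_m$, give
$$\mathbb EZ\le2\sigma^{-2}\,\mathbb E\Big\|\sum_m\epsilon_mw_m\Big\|\le2\sigma^{-2}s\sqrt n\le\alpha n .$$

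Changing one $w_m$ changes $Z$ by at most $1$. By the bounded-differences inequality [13], $Z\le2\alpha n$ with probability at least $1-e^{-2\alpha^2n}$. On this event, $\sum_m|v^Tw_m|\ge2\alpha\sigma^2n$ for every unit $v$. Cauchy–Schwarz then gives
$$\Big(\sum_m(v^Tw_m)^2\Big)^{1/2}\ge2\alpha\sigma^2\sqrt n\ge4s .$$
So (3) is solvable, and its minimum-norm solution has $\|z^{IJ}\|\le\|q\|/(4s)\le N/4$. A union bound over at most $N^2$ pairs gives the stated probability.

**Step 3: sensitivity.** By (6), the gradient of $F_{ij}$ with respect to $H$ has the entries $z_m^{IJ}H_{mj}$ and $H_{im}z^{IJ}_m$. They occupy the distinct positions $(i,m)$ and $(m,j)$, for $m\notin I\cup J$. Off-diagonal entries of $H$ are at most $1/N$, so the squared norm of this gradient is at most $2\|z^{IJ}\|^2/N^2\le1/8$. Averaging over $(i,j)$ gives $\kappa^2\le1/8$. ∎

### E. Proof of Lemma IV.1

Apply Lemma VII.1 to the set of pairs $(\Theta,C)$ that form an exact local system of order $K$. Differentiating $F(\Theta,C^T)=C$ along the resulting curve gives, with $E=\dot C^T$,
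$$\mathcal X(E)-E^T=-\partial_\Theta F\,\dot\Theta .$$
These matrices $E$ fill a subspace of codimension $N$. Hence $\rho\le\operatorname{rank}\partial_\Theta F+N$.

There are $2N(K+1)^2$ entries in $\Theta$. Replacing each $\Theta_i$ by $G_i\Theta_i$, with $G_i$ invertible, leaves $F$ unchanged. Since each $\Theta_i$ has full row rank, this gives $N(K+1)^2$ independent directions in the kernel of $\partial_\Theta F$. The first bound follows.

For two rounds with $K_1+K_2=K$ categories, apply the same argument with the free coefficients of the protocol as parameters. Each node has
$$K_1+K_2(K_1+1)+(K+1)\le K^2/4+2K+1$$
of them. This gives the second bound. ∎

### F. Proof of Theorem IV.2

We may assume $K\le N$.

**Part (1).** In a two-round protocol, $F_{ij}$ is a linear combination of $1$, $H_{ij}$ and the products $H_{im}H_{mj}$. So $\mathcal X(E)_{ij}$ depends only on row $i$ and column $j$ of $E$.

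Split the nodes into sets $I,J$ of sizes $\lfloor N/2\rfloor,\lceil N/2\rceil$, and let $E$ be supported on $J\times I$. For $i\in I$ and $j\in J$, row $i$ and column $j$ of $E$ vanish. Hence $(\mathcal X(E)-E^T)_{ij}=-E_{ji}$.

Thus $\mathcal X-\mathcal T$ is injective on these matrices, and $\rho\ge\lfloor N^2/4\rfloor\ge N(N-1)/4$. Lemma IV.1 gives $(K+4)^2\ge N+7$.

**Part (2).** We use twice the inequality $|\operatorname{tr}M|\le\sqrt{\operatorname{rank}M}\,\|M\|_F$, valid for any square matrix $M$.

As operators on $\mathbb R^{N\times N}$, $\mathcal X$ has Frobenius norm $\kappa N$ and the identity has Frobenius norm $N$. The map $\mathcal T$ is an orthogonal involution. So $\mathcal{TX}-\mathrm{Id}=\mathcal T(\mathcal X-\mathcal T)$ has rank $\rho$, and
$$|\operatorname{tr}(\mathcal{TX})-N^2|\le\sqrt\rho\,(1+\kappa)N .$$

On the other hand, (4) gives
$$\operatorname{tr}(\mathcal{TX})=\sum_k\sum_{a,b}(L_k)_{ba}(R_k)_{ba}=\operatorname{tr}M,\qquad M=\sum_k\operatorname{vec}(L_k)\operatorname{vec}(R_k)^T .$$
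The matrix $M$ has rank at most $K$, and its entries are those of $\mathcal X$ rearranged. Hence $|\operatorname{tr}(\mathcal{TX})|\le\sqrt K\,\kappa N$.

Together, these estimates give $N\le(1+\kappa)(\sqrt\rho+\sqrt K)$. Lemma IV.1 gives $\sqrt\rho\le\sqrt N(K+2)$, and $\sqrt K\le\sqrt N$. Therefore $\sqrt N\le(1+\kappa)(K+3)$.

**Part (3).** If $K=0$, then $\rho=N^2$. Lemma IV.1 forces $N\le2$, and the claim holds.

Otherwise, let $t$ be an integer nearest to $N/(2K)$. Let $\Pi$ be the orthogonal projection whose kernel is spanned by the vectors $L_ke_a$, for $k\le K$ and $a\le t$. Its rank is at least $N-Kt$.

For $E=\sum_{a\le t}e_av_a^T$ with arbitrary $v_a\in\mathbb R^N$, (4) gives
$$\Pi\big(\mathcal X(E)-E^T\big)=-\sum_{a\le t}(\Pi v_a)e_a^T .$$
Hence $\rho\ge t(N-Kt)\ge N^2/(4K)-K/4$. With Lemma IV.1 and $K\le N$, this yields
$$N\le4K\big((K+1)^2+5/4\big)\le4(K+1)^3.\qquad∎$$

### G. Proof of Theorem IV.4

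We may assume that $C$ is invertible and satisfies Theorem IV.2. We construct an exact local system of order $K+1$, in which the data traffic is the extra category.

Put $u_i=A_ix_i$, so that $S=C^Tu$. An optimum has finite cost, so $S_i<T_i$. An interior optimum therefore satisfies
$$\gamma_i\big(d_i+2(A_i-u_i)\big)=\sum_jC_{ij}g_j'(S_j).$$
Let $\Gamma=\operatorname{diag}(\gamma_i)$ and $G=\operatorname{diag}(g_i''(S_i))$, both positive definite. The derivative of the equilibrium in any direction $\delta A$ obeys
$$2\Gamma(\delta A-\delta u)=CGC^T\delta u.\tag{8}$$

Now linearize the equations $\phi_i=0$. The unknown $\delta\omega_i$ occurs only in the equations of node $i$, so by regularity its coefficient matrix has full column rank. Eliminating it leaves $K+1$ equations in $(\delta x_i,\delta r_i,\delta A_i,\delta S_i,\delta y_i)$. In these, substitute
$$\delta A_i=\delta u_i+\frac{\hat\beta_i}{2\gamma_i},\qquad\delta x_i=\frac{\delta u_i-x_i\,\delta A_i}{A_i},$$
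and append the equation $G_{ii}\,\delta S_i=\mu_i$. Node $i$ now has $K+2$ equations of the form (2), with generated rates $(\delta u_i,\delta r_i)$ and received rates $(\delta S_i,\delta y_i)$.

By regularity, any solution of these equations is the derivative of the equilibrium in the corresponding direction $\delta A$. So (8) applies, and $\hat\beta=CG\,\delta S=C\mu$.

It remains to check nonsingularity. If $\mu=0$, then $\hat\beta=0$ and $C^T\delta u=0$. Hence $\delta u=0$ and $\delta A=0$, and regularity gives $\delta r=0$.

Theorem IV.2(3) now gives $K+1\ge(N/4)^{1/3}-1$. ∎

### H. Proof of Theorem V.1

**Converse.** Set $\mu_j=0$ for $j\ne2$, so that $\beta_1=C_{12}\mu_2$. The square roots of the $K$ mean counts at node 1 form a point of $[0,\sqrt P]^K$. This cube is covered by $m=\lceil\sqrt P\rceil^K$ unit cubes. So two of the values $\mu_2=0,1/m,\dots,1$ give points in the same unit cube.

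Let $p,p'$ be the two laws of the counts, with mean vectors $y,y'$. Then
$$\sum\sqrt{pp'}=\exp\Big(-\tfrac12\sum_k\big(\sqrt{y_k}-\sqrt{y'_k}\big)^2\Big)\ge e^{-K/2}.$$
By Cauchy–Schwarz, $\sum\min(p,p')\ge e^{-K}/2$.

The two values of $\beta_1$ differ by some $\Delta\ge C_{12}/m$. For any estimate, the two squared errors sum to at least $\Delta^2/2$. Hence the two mean squared errors sum to at least $\Delta^2e^{-K}/4$, and $\varepsilon_K(P)=\Omega(P^{-K/2})$.

**Two Diophantine facts.** Take indeterminates $\tau_{ab}$ for $a\ne b$. Write $f(M)$ for the value of a polynomial $f$ at $\tau_{ab}=M_{ab}$. For $\ell\ge2$, let $\mathcal F_\ell$ be the lattice of integer polynomials of degree less than $\ell$ in each variable. Its rank is $n=\ell^{N(N-1)}$. Let $\mathcal F_\ell(Q)$ consist of those polynomials whose coefficients are less than $Q$ in absolute value.

Kleinbock and Margulis [14] proved the following. If $1,f_1,\dots,f_{n-1}$ are linearly independent real-analytic functions on a domain, then for almost every $t$ and every $\delta>0$, only finitely many integer vectors $(a_0,a)$ with $a\ne0$ satisfy
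$$\Big|a_0+\sum_la_lf_l(t)\Big|\le\|a\|_\infty^{-(n-1)-\delta}.$$
In particular, no such combination vanishes at $t$, since all its multiples would vanish too.

We apply this to the monomials. Transposition only permutes the variables, so it preserves null sets. Thus, for almost every $C$, the following holds for both $M=C$ and $M=C^T$, and for all $\ell$.

*(Separation.)* For each $\delta>0$ there is $c>0$ such that $|f(M)|\ge cQ^{-(n-1)-\delta}$ whenever $Q\ge1$ and $f\in\mathcal F_\ell$ is nonzero with non-constant coefficients bounded by $Q$ in absolute value.

A standard transference argument [15] gives the second fact.

*(Covering.)* For all large $Q$, every $\nu\in[0,1]$ is within $Q^{-(n-2)}$ of $f(C^T)$ for some $f\in\mathcal F_\ell(Q)$.

To prove it, let $\mathcal B$ be the set of real polynomials in the span of $\mathcal F_\ell$ whose non-constant coefficients lie in $[-R,R]$ and which satisfy $|f(C^T)|\le R^{-(n-1)}$. This symmetric convex body has volume $2^n$. By Minkowski's second theorem, its successive minima satisfy $\lambda_1\cdots\lambda_n\le1$. Separation with $\delta/2$ gives $\lambda_1\ge R^{-\delta}$ for large $R$. Hence $\lambda_n\le R^{(n-1)\delta}$.

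Expand the constant polynomial $\nu$ in $n$ independent lattice points of $\lambda_n\mathcal B$, and round the coordinates to integers. This gives $f\in\mathcal F_\ell$ with $f-\nu\in n\lambda_n\mathcal B$. Therefore
$$|f(C^T)-\nu|\le nR^{-(n-1)(1-\delta)}.$$
All monomial values lie in $(0,1]$, so every coefficient of $f$, including the constant one, is $O(R^{1+(n-1)\delta})$. Covering follows on taking $R=Q^{1/(1+n\delta)}$, with $\delta$ so small that $(n-1)(1-\delta)/(1+n\delta)>n-2$.

**Encoding.** Fix $\ell$, and put
$$n'=(\ell+1)^{N(N-1)},\qquad Q=\lfloor P^{1/(2n'+4)}\rfloor,\qquad\Lambda=\frac{P}{2nQNK}.$$
By Covering, node $j$ can choose $f_j\in\mathcal F_\ell(Q^K)$ with $|f_j(C^T)-\mu_j|\le Q^{-K(n-2)}$. Expanding each coefficient in signed base-$Q$ digits gives
$$f_j=\sum_{k=1}^KQ^{k-1}f_{jk},\qquad f_{jk}\in\mathcal F_\ell(Q).$$
Node $j$ uses the means $r_{jk}=\Lambda\big(f_{jk}(C)+nQ\big)$. Since $|f_{jk}(C)|\le nQ$, these are non-negative and meet the budget.

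**Decoding.** Let $p_{ik}=\sum_{j\ne i}\tau_{ji}f_{jk}$, which lies in $\mathcal F_{\ell+1}(NQ)$. The count of category $k$ at node $i$ has mean
$$C_{ii}r_{ik}+\Lambda nQ\sum_{j\ne i}C_{ji}+\Lambda\,p_{ik}(C).$$
Node $i$ knows the first two terms.

The mean is at most $P$. By Bernstein's inequality for Poisson variables, the count is within $\sqrt P\ln P$ of its mean except with probability at most $2e^{-(\ln P)^2/4}$. Outside this event, node $i$ knows $p_{ik}(C)$ to within
$$\sqrt P\ln P/\Lambda=O(Q^{-n'-1}\ln Q).$$

By Separation with $\delta=1$, distinct members of $\mathcal F_{\ell+1}(NQ)$ take values at $C$ that are $\Omega(Q^{-n'})$ apart. So for large $P$, choosing the member with the nearest value recovers the polynomial $p_{ik}$ itself. Node $i$ computes
$$C_{ii}\mu_i+\sum_kQ^{k-1}p_{ik}(C^T)=C_{ii}\mu_i+\sum_{j\ne i}C_{ij}f_j(C^T)$$
and clips the result to $[0,1]$.

When decoding succeeds, the error is at most $Q^{-K(n-2)}$. Otherwise it is at most $1$, and the probability of failure decays faster than any power of $P$. Hence
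$$\liminf_{P\to\infty}\frac{-\log\varepsilon_K(P)}{\log P}\ge\frac{K(n-2)}{2n'+4}.$$
The right side tends to $K/2$ as $\ell\to\infty$, which matches the converse. ∎
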